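\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\bP}{\mathbf P}
\newcommand{\bJ}{\mathbf J}
\newcommand{\gn}{\mathfrak g}
\newcommand{\eps}{\varepsilon}
\newcommand{\MA}{\operatorname{MA}}

\title{Joint large deviations for directed percolation\\ on a thin rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider last-passage percolation on an $N\times k$ rectangle, with $k\to\infty$ and $k=o(N)$, for i.i.d.\ weights that are bounded below and have finite variance. Given finitely many pairs of endpoints in general position, we determine at speed $k^2$ the probability that all their passage times are small. We also determine the probability that the whole family of passage times lies below a prescribed limit shape. After normalization the rates do not depend on the law of the weights. They are given by variational formulas built from an explicit Monge--Amp\`ere entropy. This entropy comes from an exact solution of Brownian last-passage percolation on a torus: the maximal weights of disjoint closed paths form a concave function whose Monge--Amp\`ere masses are independent exponential variables.
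\end{abstract}

\section*{Introduction}

Directed percolation across a long and thin rectangle is tied to the Gaussian Unitary Ensemble (GUE) in a way that hardly depends on the weights. Baik and Suidan \cite{BS} and Bodineau and Martin \cite{BM} proved this for the fluctuations, and Ibrahim \cite{Ib} for the large deviations. These works rest on an identity in law for a single passage time. The model, however, has a passage time for every pair of points. At the scale of the fluctuations, McKeown and Zhang \cite{MZ} showed that this whole family has a universal limit on sufficiently thin rectangles.

The present paper treats the corresponding question for large deviations on the left of the mean. These deviations are collective: to make a passage time small one has to slow down every path, so the environment changes on a region of positive area. Two constraints that act on the same region in different directions share the cost, and the GUE identity does not say how. We compute the joint cost and show that it is universal as soon as the rectangle is thin. The role of the GUE eigenvalues is played by a random concave function of two variables, whose law we find exactly.

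Let us describe the model. Let $(X_i^{(r)})_{(i,r)\in\ZZ^2}$ be independent copies of a random variable $X$. For two sites $u\le v$ (in the coordinatewise order), the last-passage time is
\[
G(u,v)=\max_{\pi}\sum_{(i,r)\in\pi}X_i^{(r)},
\]
where $\pi$ runs over the up/right paths from $u$ to $v$. For $u=(s,y)\le v=(t,y')$ in $[0,1]^2$ we set
\[
G_k(u,v)=\frac1{\sqrt{Nk}}\,G\big((\lfloor sN\rfloor,\lfloor yk\rfloor),(\lfloor tN\rfloor,\lfloor y'k\rfloor)\big).
\]
We also use the continuous model. Given continuous functions $\omega=(\omega_r)$ and points $(s,r)\le(t,r')$ of $\RR\times\ZZ$, let
\[
L\big((s,r),(t,r')\big)=\max_{s=t_{r-1}\le t_r\le\dots\le t_{r'}=t}\ \sum_{j=r}^{r'}\big[\omega_j(t_j)-\omega_j(t_{j-1})\big].
\]
Brownian last-passage percolation is the case where the $\omega_r$ are independent standard Brownian motions $B_r$.

\section{Results}

We first recall what is known. In the Brownian model, $L((0,1),(1,k))$ has the law of the largest eigenvalue of a $k\times k$ GUE matrix \cite{Ba,GTW}. Hence
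\begin{equation}\label{gue}
\lim_{k\to\infty}\frac1{k^2}\log\PP\big[L((0,1),(1,k))\le2\sqrt k(1-\eps)\big]=-I_{GUE}(\eps),
\end{equation}
where $I_{GUE}$ is a constrained logarithmic energy \cite{BG}, computed in \cite{DM}. Ibrahim \cite{Ib} transferred \eqref{gue} to the corner-to-corner passage time of the lattice model. He assumed $k=o(N^{1/2})$ for Gaussian weights, $k=o(N^{1/3})$ for weights with an exponential moment, and a smaller power for Weibull tails.

Less is known about several passage times at this speed. In first-passage percolation with bounded weights, Verges \cite{Ve}, after Basu, Ganguly and Sly \cite{BGS}, showed that the rate for the whole metric is the integral of a local cost. That cost is defined by subadditivity and is not computed. For the corner growth model with exponential weights, Olla and Tsai \cite{OT} obtained non-matching bounds for one height function. De Gier, Kenyon and Watson \cite{GKW} computed the local cost of one height function in the related five-vertex model. Deviations on the right of the mean have a smaller speed and a different mechanism; see \cite{Ag,DDV}.

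Throughout the paper $N=N_k$, and we assume that
\begin{equation}\label{H}
\EE X=0,\qquad \EE X^2=1,\qquad X\ge-c_0\ \text{for some constant }c_0,\qquad k\to\infty,\qquad k=o(N).
\end{equation}

We now define the rate. Let $\Sigma=[0,1]\times[0,\infty)$. Let $\mathcal F$ be the set of continuous concave functions $f$ on $\Sigma$ such that $f(0,b)=0$ and $f(1,b)=f(1,0)$ for all $b$. With $\phi(s)=s-1-\log s$, set
\begin{equation}\label{K}
\mathcal K(f)=\frac12\int_0^1\big(\partial_af(a,0)\big)^2da+\iint_\Sigma\phi\big(b\det\nabla^2f(a,b)\big)\,da\,db ,
\end{equation}
where the Hessian is taken almost everywhere. This entropy vanishes at $f_0(a,b)=2\sqrt{a(1-a)b}$. A \emph{shape} is a continuous, concave, positively homogeneous function $g$ on $[0,\infty)^2$ with $g(0,1)\ge0$. Its cost is
\[
\Phi(g)=\inf\{\mathcal K(f):\ f\in\mathcal F,\ f\le g\text{ on }\Sigma\}.
\]
For a family of slopes $\bP=(P_1,\dots,P_d)$, with $P_l=(p_l,q_l)\in\RR\times(0,\infty)$, we write
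\[
\sigma(\bP)=\Phi(g_\bP),\qquad g_\bP(a,b)=\min_{1\le l\le d}(p_la+q_lb).
\]
The following three theorems are our main results.

\begin{theorem}\label{th1}
Assume \eqref{H}. Let $u_l\le v_l$, $1\le l\le d$, be points of $[0,1]^2$ such that no $u_l$ lies on the same horizontal or vertical line as any $v_{l'}$. Then, for all $x\in\RR^d$,
\[
\lim_{k\to\infty}\frac1{k^2}\log\PP\big[G_k(u_l,v_l)\le x_l,\ 1\le l\le d\big]=-I(x),\qquad
I(x)=\inf\iint_{[0,1]^2}\sigma(\nabla h_1,\dots,\nabla h_d).
\]
The infimum is over all $h_1,\dots,h_d\in C^1([0,1]^2)$ with $\partial_2h_l>0$ and $h_l(v_l)-h_l(u_l)\le x_l$. The function $I$ is finite and convex.
\end{theorem}

The second statement identifies $\Phi(g)$ as the cost of pushing the limit shape $2\sqrt{ab}$ below $g$, in all directions at once.

\begin{theorem}\label{th2}
Assume \eqref{H}. For every shape $g$,
\[
\lim_{\eps\downarrow0}\limsup_{k\to\infty}\frac1{k^2}\log\PP\big[G_k(u,v)\le g(v-u)+\eps\ \text{ for all }u\le v\text{ in }[0,1]^2\big]=-\Phi(g),
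\]
and the same holds with $\liminf$ in place of $\limsup$.
\end{theorem}

Both theorems hold for the Brownian model, with the same proofs. In particular $I(2-2\eps)=I_{GUE}(\eps)$ when $d=1$, $u_1=(0,0)$ and $v_1=(1,1)$. So under \eqref{H} the left-tail asymptotics of \cite{Ib} hold for every $k=o(N)$. Assumption \eqref{H} allows, after normalization, any nonnegative weight with finite positive variance. It does not allow Gaussian lattice weights.

The entropy \eqref{K} comes from an exact formula. Fix $n\ge2$, $T>0$ and Brownian motions $B_r$, $r\in\ZZ_n$, on $[0,T]$. Place $i$ particles at distinct sites of $\ZZ_n$. A step moves one particle from $r$ to $r+1$, provided that $r+1$ is empty. A \emph{loop of type $(i,j)$} is a sequence of $nj$ steps, made at times $0\le t_1\le\dots\le t_{nj}\le T$, after which the set of occupied sites is the initial one. Its weight is the sum of the increments of each $B_r$ over the time intervals during which $r$ is occupied. Thus a loop is a family of disjoint closed paths on a torus, winding $i$ times horizontally and $j$ times vertically. Let $F(i,j)$ be the maximal weight of a loop of type $(i,j)$. It is defined on
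\[
\mathcal N=\{(0,0),(n,0)\}\cup\{(i,j):1\le i\le n-1,\ j\ge0\},
\]
and $F(i,0)$ is the sum of the $i$ largest among the $B_r(T)$.

For any function $F$ on a subset of $\ZZ^2$, the \emph{cell} of a point $v$ is
\[
C_v=C_v(F)=\{\eta\in\RR^2:\ F(v)-\eta\cdot v\ge F(u)-\eta\cdot u\ \text{ for all }u\}.
\]
Its area $A_v=A_v(F)$ is the Monge--Amp\`ere mass of $F$ at $v$.

\begin{theorem}\label{th3}
For the Brownian torus, the areas $A_{(i,j)}$, $1\le i\le n-1$, $j\ge1$, are independent, and $A_{(i,j)}$ is exponential with mean $T/j$. They are independent of $(F(i,0))_{0\le i\le n}$. Together with these values they determine $F$ almost surely.
\end{theorem}

The two terms of \eqref{K} are thus the Cram\'er rates of a Gaussian and of an exponential variable. A by-product is that $f_0$ is the limit shape for disjoint paths of positive density: for $T=n$, $n^{-2}F(\lfloor an\rfloor,\lfloor bn\rfloor)\to f_0(a,b)$ in probability, for $(a,b)$ in the interior of $\Sigma$.

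Section \ref{sec2} proves a lattice form of Theorem \ref{th3}, and Section \ref{sec3} passes to the Brownian limit. Section \ref{sec4} derives the large deviations on the torus, and Section \ref{sec5} transfers them to a box. Theorems \ref{th1} and \ref{th2} are proved in Section \ref{sec6}, where the rectangle is tiled by boxes, as in \cite{BGS,Ve}. Each box has a fixed number of rows, so Donsker's theorem replaces the strong approximations of \cite{Ib}. This is why $k=o(N)$ and a finite variance suffice.

\section{Lattice weights on a torus and the spectral transform}\label{sec2}

Fix coprime integers $n,m\ge2$ and real weights $X_s$ on $\TT=\ZZ_m\times\ZZ_n$. We write $s=(c,r)$, where $c$ is the column and $r$ the row. A family of vertex-disjoint closed up/right paths has type $(i,j)$ if it makes $mi$ right steps and $nj$ up steps. The types lie in
\[
\Delta=\{(i,j)\in\ZZ^2:\ i,j\ge0,\ mi+nj\le mn\},
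\]
and we will see that they all occur. Let $\Delta^\circ$ be the set of the $\gn=(n-1)(m-1)/2$ points of $\Delta$ with $i,j\ge1$, which we call interior, and let $\partial\Delta=\Delta\setminus\Delta^\circ$.

Let $F(v)$ be the maximal weight of a family of type $v$. Then $F(i,0)$ is the sum of the $i$ largest row sums, $F(0,j)$ is the sum of the $j$ largest column sums, and $F(n,0)=F(0,m)=S$ is the total weight. These boundary values range over a cone $\mathcal B$ of dimension $n+m-1$.

We begin with classical facts on the discrete Monge--Amp\`ere equation, which go back to Alexandrov. Put $\kappa_{uv}=\mathrm{length}(C_u\cap C_v)/|u-v|$.

\begin{lemma}\label{alex}
Let $F,F'$ be functions on $\Delta$.
\begin{enumerate}
\item[(a)] If $F-F'$ is maximal at $v$, then $C_v(F')\subset C_v(F)$.
\item[(b)] If $0<A_v(F)\le A_v(F')$ on $\Delta^\circ$ and $F\le F'$ on $\partial\Delta$, then $F\le F'$.
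\item[(c)] On the set where all interior areas are positive, the map $F\mapsto(F|_{\partial\Delta},(A_v)_{v\in\Delta^\circ})$ is a $C^1$ diffeomorphism onto $\RR^{\partial\Delta}\times(0,\infty)^\gn$, and
\begin{equation}\label{dA}
dA_v=\sum_u\kappa_{uv}\big(dF(v)-dF(u)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. If (b) fails, the set $U$ where $F-F'$ is maximal lies in $\Delta^\circ$, and $C_v(F')=C_v(F)$ on $U$ by (a). Interior cells are compact. A boundary point $\eta$ of $\bigcup_{v\in U}C_v(F)$ lies in $C_v(F)\cap C_u(F)$ for some $v\in U$ and $u\notin U$. Then $\eta\notin C_v(F')$, a contradiction.

Changing $F(u)-F(v)$ moves the edge $C_u\cap C_v$ parallel to itself, which gives \eqref{dA}. Two points $u,u'$ cannot define the same edge of $C_v$, since the middle one of $v,u,u'$ would be interior and have area zero. So the $\kappa_{uv}$ are continuous. Every interior point is joined to $\partial\Delta$ by edges of positive length, so the Dirichlet Laplacian $\mathcal L$ with conductances $\kappa_{uv}$ is invertible. The map in (c) is therefore a local diffeomorphism, and it is injective by (b).

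It remains to see that the image is closed. If $\max F$ exceeds the boundary values by $t$, the interior cells cover a disc of radius $t/\mathrm{diam}\,\Delta$. Also $A_v>0$ implies $F(v)\ge\min_{\partial\Delta}F$. Hence bounded data give bounded $F$, which proves the claim.
\end{proof}

\begin{proposition}\label{leb}
The image of Lebesgue measure on $\RR^\TT$ under $X\mapsto(F|_{\partial\Delta},(A_v)_{v\in\Delta^\circ})$ is a constant multiple of Lebesgue measure on $\mathcal B\times(0,\infty)^\gn$.
\end{proposition}

The proof uses the spectral transform of a periodic difference operator \cite{MM,KO,GK}. Kenyon and Okounkov \cite{KO} showed that the areas of the holes of an amoeba are coordinates on the space of Harnack curves; our areas are their tropical analogues. For the honeycomb dimer model with a square fundamental domain, George and Inchiostro \cite{GI} proved that the transform preserves the Poisson structure. Tropical versions of the transform are studied in \cite{IT,Ge}. We only need the volume form, for a rectangular domain, and we compute it directly.

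\begin{proof}
\emph{Step 1: the transform.} Let $x\in\CC^\TT$. Define operators on $\CC[t]$ by $M_ct^r=t^{r+1}+x_{c,r}t^r$, where the index $r$ is read modulo $n$, and put $M=M_0\cdots M_{m-1}$. Let $z$ act as multiplication by $t^n$, and let $w$ act as $M$. These actions commute. The module $\CC[t]$ is free of rank $n$ over $\CC[z]$, and $\mathcal P(z,w)=\det(w-M)$ annihilates it.

Given a joint eigenfunctional $\psi$, put $\psi(c,r)=\psi(M_0\cdots M_{c-1}t^r)$. Then
\begin{equation}\label{lin}
\begin{gathered}
\psi(c+1,r)-\psi(c,r+1)-x_{c,r}\psi(c,r)=0,\\
\psi(c+m,r)=w\,\psi(c,r),\qquad\psi(c,r+n)=z\,\psi(c,r).
\end{gathered}
\end{equation}
By block elimination, $\pm\mathcal P$ is the determinant of this system of $mn$ equations. Expanding it over permutations gives
\begin{equation}\label{coef}
\mathcal P=\sum_{(i,j)\in\Delta}c_{ij}w^iz^j,\qquad c_v=\sum_{\text{families of type }v}\pm\prod_{s\text{ not covered}}x_s .
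\end{equation}
There is no cancellation in $c_v$. Indeed, the bipartite graph joining $s$ to $s+(1,0)$ and $s+(0,1)$ is a single cycle, because $(1,-1)$ generates $\TT$. A family that misses a site is a perfect matching of a union of paths in this cycle, so it is determined by the sites it covers.

Let $\varrho_r=\prod_cx_{c,r}$ and $\varpi_c=\prod_rx_{c,r}$. Then
\begin{equation}\label{bdry}
\mathcal P(0,w)=\prod_r(w-\varrho_r),\qquad\mathcal P(z,0)=\pm\prod_c\big(z-(-1)^n\varpi_c\big).
\end{equation}

The submodule $V_0=\CC[z,w]\cdot1$ is spanned by the monic polynomials $w^iz^j\cdot1$ with $i<n$. Their degrees $mi+nj$ are distinct and miss exactly $\gn$ nonnegative integers. The monomials of the missing degrees form a basis of $\CC[t]/V_0$. In this basis $z$ and $w$ act by commuting $\gn\times\gn$ matrices $Z$ and $W$, whose entries are polynomials in $x$. Let $(z_a,w_a)$, $1\le a\le\gn$, be their joint eigenvalues. They satisfy $\mathcal P(z_a,w_a)=0$. We consider the multivalued algebraic map
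\[
x\mapsto y=(\varrho_1,\dots,\varrho_n,\varpi_1,\dots,\varpi_{m-1},z_1,w_1,\dots,z_\gn,w_\gn)\in\CC^{mn}
\]
and define $\mathcal J$ by $\bigwedge d\log y=\mathcal J\bigwedge d\log x$. Steps 2 and 3 show that $\mathcal J$ is a nonzero constant.

\smallskip
\emph{Step 2: the point $x\equiv1$.} Here $M$ is multiplication by $(1+t)^m$. For each of the $\gn$ pairs of integers $(\alpha,\beta)$ with $0<\beta/m<\alpha/n<1$, let $\tau$ be the point with $\arg\tau=\pi\alpha/n$ and $\arg(1+\tau)=\pi\beta/m$. The numbers $\tau^n$ and $(1+\tau)^m$ are real and nonzero. So $f\mapsto f(\tau)-f(\bar\tau)$ vanishes on $V_0$ and is a joint eigenfunctional with these eigenvalues. The moduli $|\tau|$ and $|1+\tau|$ determine $\tau$. Hence the $\gn$ joint eigenvalues are distinct, and $\det Z\det W\ne0$.

Let $\xi$ be a tangent vector at $x\equiv1$ with $dy(\xi)=0$. Its row and column sums vanish. Put $\psi_\tau(c,r)=(1+\tau)^c\tau^r$, and differentiate \eqref{lin} along $\xi$ at the solution $\psi_\tau-\psi_{\bar\tau}$. The functions $1/\psi_\tau$ and $1/\psi_{\bar\tau}$ are left null vectors of the system. Pairing with them gives
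\[
\sum_{c,r}\xi_{c,r}\,e^{\pm2\pi\mathrm i(\beta c/m+\alpha r/n)}=0 .
\]
All Fourier coefficients of $\xi$ therefore vanish. Thus $\xi=0$, and $\mathcal J\ne0$ at this point.

\smallskip
\emph{Step 3: $\mathcal J$ is constant.} Diagonalizing $Z$ and $W$ simultaneously, one finds
\[
\sum_adz_a\wedge dw_a=\operatorname{tr}(dZ\wedge dW),
\]
because the terms involving the change of basis cancel by antisymmetry. So $\Omega=\bigwedge_a(dz_a\wedge dw_a)$ is a polynomial form in $x$. It follows that $\mathcal J\det Z\det W$ is a polynomial.

Let $\Delta'=\Delta\setminus\{(n,0),(0,m)\}$. For $E\subset\Delta'$ with $\gn$ elements, set
\[
\Omega_E=\Omega\wedge\bigwedge_{v\in\Delta'\setminus E}dc_v,\qquad D_E=\det(w_a^iz_a^j)_{a\le\gn,\,(i,j)\in E}.
\]
No $D_E$ vanishes identically, since $y$ covers an open set by Step 2. Differentiating $\mathcal P(z_a,w_a)=0$ shows that, modulo the $dz_a$ and $dw_a$, the vector $(dc_v)$ lies in the kernel of the matrix $(w_a^iz_a^j)$. By Cramer's rule, $\Omega_E/D_E$ does not depend on $E$, up to sign. For $E=\Delta^\circ$ and $E'=\Delta^\circ-(1,1)$ this gives $\Omega_E=\pm\prod_az_aw_a\cdot\Omega_{E'}$.

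On the other hand, by \eqref{bdry} the boundary coefficients are elementary symmetric functions, whose Jacobian is a Vandermonde determinant. Hence
\[
\Omega_E=\pm\prod_az_aw_a\cdot\mathcal V\,\mathcal J\bigwedge_sdx_s,\qquad\mathcal V=\prod_{r<r'}(\varrho_r-\varrho_{r'})\prod_{c<c'}(\varpi_c-\varpi_{c'}).
\]
Since $\Omega_{E'}$ is a polynomial form, $\mathcal V\mathcal J$ is a polynomial. The displayed factors of $\mathcal V$ are irreducible and vanish at $x\equiv1$, so $\mathcal V$ is prime to $\det Z\det W$. Therefore $\mathcal J$ is a polynomial. It is invariant under $x\mapsto\lambda x$, which multiplies $z_a$ by $\lambda^n$ and $w_a$ by $\lambda^m$. So it is constant.

\smallskip
\emph{Step 4: the tropical limit.} A generic $x$ has $\gn!$ images, and a generic $y$ has a constant finite number of preimages. By Step 3, the graph of the transform carries a measure whose two marginals are constant multiples of Haar measure on $(\CC^*)^{mn}$. On this graph each $c_v$ is a polynomial in $x$. It is also a rational function of $y$, found from \eqref{bdry} and from the linear equations $\mathcal P(z_a,w_a)=0$. By Cramer's rule this function is not identically zero, so every type occurs.

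Write $x=e^{-\lambda X+\mathrm i\theta}$ and $y=e^{-\lambda Y+\mathrm i\theta'}$ coordinatewise, and let $\lambda\to\infty$. We divide the measure by $\lambda^{mn}$, so that its marginals in these coordinates do not depend on $\lambda$. For almost every $X$, a nonzero polynomial in $x$ has a single dominant monomial, and likewise in $y$. Thus $\lambda^{-1}\log|c_v|$ converges to $F(v)-S$ for almost every $X$, by \eqref{coef}. For almost every $Y$ it converges to a limit that we call $\tilde F(v)-S$.

Each coordinate of $y$ is a root of a polynomial whose coefficients are polynomials in $x$, the leading and constant ones being nonzero. So if $X$ stays in a bounded set, then $Y$ stays in a bounded set, outside a set of measure $o(1)$. The same holds with $X$ and $Y$ exchanged. No mass escapes in either direction, and the images of Lebesgue measure under $X\mapsto F$ and $Y\mapsto\tilde F$ are proportional.

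\smallskip
\emph{Step 5: spanning trees.} The vector $Y$ consists of row sums, column sums, and $\gn$ points $\eta_a=-\lambda^{-1}(\log|w_a|,\log|z_a|)$. We now use the tropical form of Cramer's rule (compare \cite{RST}). Assume that the coordinates of $Y$ are rationally independent.

Since $\mathcal P(z_a,w_a)=0$, the maximum of $\tilde F(v)-\eta_a\cdot v$ is attained at two points $u_a,u_a'$ at least. Consider the graph with edges $\{u_a,u_a'\}$, in which $\partial\Delta$ is glued into one vertex. A cycle would give an integer relation between the coordinates of $Y$. As there are $\gn$ edges and $\gn+1$ vertices, the graph is a spanning tree. There is no third maximizer at $\eta_a$: two of the three would lie on the same side of the edge $a$, and choosing that pair would create a cycle. In particular all interior areas of $\tilde F$ are positive.

Conversely, let $F$ have generic boundary values in $\mathcal B$. Choose points $\eta_a$ at each of which there are exactly two maximizers, such that these pairs form a spanning tree. Substitute $c_v=e^{\lambda(F(v)-S)}c_v'$ in the equations $\mathcal P(z_a,w_a)=0$. After normalization, they are a $o(1)$ perturbation of a system that is triangular along the tree, with coefficients of modulus one. So $|c_v'|\to1$, and $\tilde F=F$.

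For a given tree, the numbers $\eta_a\cdot(u_a-u_a')=F(u_a)-F(u_a')$ are a unimodular affine function of $(F(v))_{v\in\Delta^\circ}$. The point $\eta_a$ is then free to move along $C_{u_a}\cap C_{u_a'}$, which contributes a factor $\kappa_{u_au_a'}$ to the volume. The image of Lebesgue measure under $Y\mapsto\tilde F$ thus has density proportional to $\sum_{\text{trees}}\prod\kappa_{uv}$. By the matrix-tree theorem this is $\det\mathcal L$, which is the Jacobian in Lemma \ref{alex}(c).
\end{proof}

\section{Proof of Theorem \ref{th3}}\label{sec3}

By scaling we take $T=1$. In this section $n$ is fixed, constants may depend on it, and $m\to\infty$ with $m\equiv1\pmod n$.

Put $X_s=(\xi_s-1)/\sqrt m$, where the $\xi_s$ are independent standard exponential variables, and let $F^m$ be the function of Section \ref{sec2}. The families of type $v_*=(n-1,(m-1)/n)$ miss exactly one site, so $\min_sX_s=S-F^m(v_*)$. The density of the weights is therefore a function of $S$, multiplied by the indicator of
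\begin{equation}\label{constraint}
F^m(v_*)\le S+m^{-1/2}.
\end{equation}
By Proposition \ref{leb}, \emph{given the ordered column sums, the ordered row sums and the areas are uniformly distributed on the set \eqref{constraint}.} We will show that $F^m(v_*)$ depends on the first few areas essentially through $\sum jA_{(i,j)}$.

\subsection{The Brownian limit}

Couple the weights with $B$ so that the partial sums along the rows converge uniformly, almost surely. A family of type $(i,j)\in\mathcal N$ defines a loop, whose weight differs from that of the family by at most $nj\max|X_s|$. Conversely, a loop defines a family once its steps are moved to distinct nearby columns. Hence $F^m\to F$ pointwise on $\mathcal N$. Moreover $F^m(0,1)\to0$.

All interior cells of $F^m$ are nonempty, so $F^m$ and $F$ are restrictions of concave functions. Let $1\le i\le n-1$. Any configuration of $i$ particles can be reached from any other, instantaneously, in a bounded number of steps, and it can be reached from itself in $n$ steps. So $F(i,j)$ is nondecreasing in $j$. It tends to infinity because Brownian paths have unbounded variation, and it is $o(j)$ because they are continuous. Its increments in $j$ are thus positive and decrease to zero.

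For $q>0$ set
\[
H_i(q)=\max_j\,[F(i,j)-qj].
\]
The cell $C_{(i,j)}$ is the set of $(p,q)$ such that $j$ attains $H_i(q)$ and $i$ maximizes $H_i(q)-pi$. By concavity in $j$, the functions $H_i$ built from $F^m$ converge to those built from $F$, locally uniformly on $(0,\infty)$. Consequently $A_v(F^m)\to A_v(F)$ for each interior $v$.

The cells of $F$ are locally finite in $\{q>0\}$, and the interior ones are compact subsets of this half-plane. So the proof of Lemma \ref{alex}(b) applies on $\mathcal N$ to $F$ and any $F'$ that is $o(j)$: use it for $F'+\eps j$ and let $\eps\to0$. Once the areas are known to be positive, this gives the last sentence of the theorem.

\begin{lemma}\label{lln}
There is a strictly concave sequence $\gamma_0,\dots,\gamma_n$, with $\gamma_0=\gamma_n=0$, such that $qH_i(q)\to\gamma_i$ in probability as $q\to0$.
\end{lemma}

\begin{proof}
Let $H_i[s,t]$ be the value of $H_i(1)$ for the environment on $[s,t]$. Changing the configuration takes a bounded number of steps, so
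\[
\big|H_i[s,t']-H_i[s,t]-H_i[t,t']\big|\le C\qquad(s\le t\le t').
\]
By Gaussian concentration, $H_i[0,t]$ has variance at most $nt$. Hence $|\EE H_i[0,t]-\gamma_it|\le C$ for some $\gamma_i$, and $H_i[0,t]/t\to\gamma_i$ in probability. By scaling, $H_i(q)$ has the law of $qH_i[0,q^{-2}]$. This gives the convergence.

Let $D=2H_i-H_{i-1}-H_{i+1}$. The concavity of $F$ and its monotonicity in $j$ give $D[s,t]\ge-1$. Suppose that on $[0,1]$, $i$ of the rows stay within $1/(2n)$ of $t\mapsto Kt$ and the others within $1/(2n)$ of $t\mapsto-Kt$. Then $D[0,1]\ge2K-4$. For every $K$, this happens on some unit interval of $[0,t]$ with probability tending to one. So $\EE D[0,t]\to\infty$, which forces $2\gamma_i>\gamma_{i-1}+\gamma_{i+1}$.
\end{proof}

\subsection{Harmonic functions}

Call $h$ harmonic at $v$ if $\sum_u\kappa_{uv}(h(u)-h(v))=0$. The \emph{level} $(i,j)\mapsto j$ is harmonic by \eqref{dA}, since adding a linear function to $F$ preserves the areas. Fix $\delta>0$ much smaller than all the numbers $2\gamma_i-\gamma_{i-1}-\gamma_{i+1}$.

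\begin{lemma}\label{liouville}
For every $\eps>0$ there is $\Lambda$ such that the following holds when $q$ is small and $m$ is large in terms of $q$ and $\Lambda$. Let $F$ be a function on $\Delta$, with boundary values in $\mathcal B$ and positive interior areas, such that
\begin{equation}\label{reg}
F(0,1)<q/\Lambda,\qquad|sH_i(s)-\gamma_i|\le\delta\quad\text{for }0\le i\le n,\ s\in[q/\Lambda,q].
\end{equation}
Let $h\ge0$ vanish on $\partial\Delta$ and be harmonic on $\Delta^\circ\setminus\{v_*\}$. Then there is $\theta\ge0$ such that
\[
\theta j\le h(i,j)\le(1+\eps)\theta j
\]
at every point of $\Delta$ whose cell meets $\RR\times[q/2,\infty)$.
\end{lemma}

\begin{proof}
Let $s\in[2q/\Lambda,q/2]$ and $1\le i\le n-1$. By \eqref{reg} and the convexity of $H_i$, any $j$ attaining $H_i(s)$ is of order $s^{-2}$. Also $i$ maximizes $H_i(s)-pi$ for $p$ in an interval whose length is of order $1/s$. Hence there is a large constant $K$ such that, at the levels $Kq^{-2}\le j\le\Lambda^2q^{-2}/K$:
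\begin{itemize}
\item the conductance between $(i,j)$ and $(i,j\pm1)$ is of order $j^{1/2}$;
\item any other neighbor of $(i,j)$ is $(0,0)$, $(n,0)$, or a point $(i\pm1,j')$ with $j/K\le j'\le Kj$;
\item the conductance to such a neighbor is the length of the set of $s$ at which the two points attain $H_i(s)$ and $H_{i\pm1}(s)$.
\end{itemize}
The maximizers are monotone in $s$. So, for $K$ large, interior points of lower level have no neighbor above level $K^2q^{-2}$ and no neighbor $(0,j)$ with $j\ge1$.

We first prove a Harnack inequality by Moser's logarithmic argument. Suppose that $[J/K^2,K^4J]$ lies in the above range of levels. Let $f$ be nonnegative on the row $j=0$, and nonnegative and harmonic at the interior points of level at most $K^4J$. We claim that
\begin{equation}\label{harnack}
\max f\le C\min f\quad\text{over the interior points with level in }[J,KJ].
\end{equation}
Adding a small constant, we may assume $f>0$. Let $\chi$ be zero on $\partial\Delta$. On $\Delta^\circ$ let it be a function of the level that equals $1$ on $[J/K,K^2J]$, vanishes outside $[J/(2K),2K^2J]$, and has slope $O(1/J)$. Summation by parts gives
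\[
\sum\kappa_{uv}f(u)f(v)\Big(\frac{\chi(u)}{f(u)}-\frac{\chi(v)}{f(v)}\Big)^2=\sum\kappa_{uv}\big(\chi(u)-\chi(v)\big)^2\le CJ^{-1/2}.
\]
Thus $\sum\kappa_{uv}(\log f(u)-\log f(v))^2\le CJ^{-1/2}$, where the sum is over the edges on which $\chi=1$. By the Cauchy--Schwarz inequality, $\log f$ has bounded oscillation there for each fixed $i$. The total conductance of these edges between $i$ and $i+1$ is at least $cJ^{-1/2}$, so one of them carries a bounded difference of $\log f$. This proves \eqref{harnack}.

Let $m_l$ and $M_l$ be the minimum and maximum of $h/j$ over the interior points of level at most $J_l=K^{4l}q^{-2}$. Apply \eqref{harnack} to $f=h-m_{l+1}j$ with $J=J_l$. It gives $\alpha j\le f\le C\alpha j$ on the levels $[J_l,KJ_l]$, for some $\alpha\ge0$. The maximum principle extends these bounds to all lower levels. Therefore
\[
M_1-m_1\le M_l-m_{l+1}\le C(m_l-m_{l+1}).
\]
Summing over $l\le l_0$ gives $l_0(M_1-m_1)\le Cm_1$. We can take $l_0\ge C/\eps$ when $\Lambda$ is large, and then $\theta=m_1$ works.
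\end{proof}

\subsection{Rotation invariance}

Fix $J_0$ and let $V=\{1,\dots,n-1\}\times\{1,\dots,J_0\}$. Let $R_1>\dots>R_n$ be the row sums minus their mean. The vector $\zeta=(R,(A_v)_{v\in V})$ belongs to
\[
\mathcal O=\Big\{R_1>\dots>R_n,\ \sum R_i=0\Big\}\times[0,\infty)^V .
\]
Let $\mathsf m$ be its law in the Brownian model, and set
\[
\mathcal H(\zeta)=\tfrac12|R|^2+\sum_{(i,j)\in V}jA_{(i,j)} .
\]
In the lattice model, we vary $\zeta$ while keeping the column sums and all other areas fixed.

If $\zeta$ stays in a bounded set, $F^m$ changes by an amount bounded uniformly in $m$. To see this, let $\varphi(i,j)=\sqrt{i(n-i)\min(j,J_0+1)}$. This function is bounded and concave, and its areas on $V$ are bounded below uniformly in $m$. Since $C_v(F+C\varphi)\supset C_v(F)+C_v(C\varphi)$, Lemma \ref{alex}(b) bounds the change by $C+C\varphi$.

Fix $\eps$ and a compact subset of $\mathcal O$. By this bound and Lemma \ref{lln}, the following has probability tending to one as $m\to\infty$ and then $q\to0$: if $\zeta$ lies in the compact set, then \eqref{reg} holds and keeps holding as $\zeta$ varies in that set. In that case, for $q$ small, the cells of $V$ and of the points $(i,0)$, $0<i<n$, lie in $\RR\times[q/2,\infty)$.

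Let $h=\mathcal L^{-1}\mathbf 1_{v_*}$, extended by zero on $\partial\Delta$. By \eqref{dA},
\[
dF^m(v_*)=\sum_{v\in V}h(v)\,dA_v+\sum_{i=1}^{n-1}\Big(\sum_v\kappa_{(i,0),v}\,h(v)\Big)dF^m(i,0).
\]
The cell of $(i,0)$ is the region above a convex graph, over an interval of length $R_i-R_{i+1}$. If $v$ has level $j$, then $\kappa_{(i,0),v}\,j$ is the horizontal extent of the corresponding edge. So these numbers add up to $R_i-R_{i+1}$. Also $\sum_i(R_i-R_{i+1})\,dF^m(i,0)=\sum_iR_i\,dR_i$. Lemma \ref{liouville} now gives
\begin{equation}\label{dF}
dF^m(v_*)=\theta\big(d\mathcal H+O(\eps)|d\zeta|\big),\qquad\theta\ge0 .
\end{equation}

Take $\zeta_0\in\mathcal O$ and a vector $e$ such that $\zeta_0+e$ is interior to $\mathcal O$ and $\partial_e\mathcal H<0$ on the segment $[\zeta_0,\zeta_0+e]$. By \eqref{dF} with $\eps$ small, translation by $e$ preserves \eqref{constraint} for $\zeta$ near $\zeta_0$, outside an event of vanishing probability. The lattice law is uniform on \eqref{constraint}. Passing to the limit with continuous test functions, we obtain
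\[
\mathsf m(E)\le\mathsf m(E+e)\quad\text{for all Borel sets $E$ in a neighborhood of }\zeta_0 .
\]

For each $\zeta_0$ there is an open set of such vectors $e$: shrink $R$ and increase the areas very slightly. Averaging over $e$ shows that $\mathsf m$ has a density. Any two interior points with $\mathcal H(\zeta')<\mathcal H(\zeta)$ are joined by a polygonal path along which $\mathcal H$ has negative derivative. Indeed, rescale the points of the segment by $(R,A)\mapsto(\lambda R,\lambda^2A)$ so that $\mathcal H$ decreases linearly, and approximate the resulting curve. Comparing Lebesgue points, we conclude that the density is almost everywhere a nonincreasing function of $\mathcal H$.

Permute the $R_i$ uniformly at random, and replace $A_{(i,j)}$ by $(2jA_{(i,j)})^{1/2}$ times an independent uniform phase. The resulting vector of $\{\sum R_i=0\}\times\CC^V$ is rotation invariant. Its $R$-marginal is standard Gaussian. Its characteristic function is radial, so the whole vector is standard Gaussian. Thus the $jA_{(i,j)}$ are independent standard exponential variables, independent of $R$.

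Finally, $\zeta$ depends only on the processes $B_r-n^{-1}\sum_{r'}B_{r'}$, so it is independent of $F(n,0)$. Since $J_0$ is arbitrary, Theorem \ref{th3} is proved.\qed

\section{Large deviations on the torus and the comparison principle}\label{sec4}

From now on $T=n$. We call $\bP$ \emph{admissible} if $F(i,j)\le n(p_li+q_lj)$ for all $(i,j)\in\mathcal N$ and all $l$. We write $\bP+\eps$ for the result of adding $\eps$ to every coordinate of $\bP$.

\begin{proposition}\label{torus}
The function $\sigma$ is finite, convex and nonincreasing, and
\[
\lim_{n\to\infty}n^{-2}\log\PP[\bP\text{ is admissible}]=-\sigma(\bP).
\]
For every shape $g$, $\Phi(g)=\sup\{\sigma(\bP):g_\bP\ge g\}$, where $\bP$ has any finite length.
\end{proposition}

We use three standard facts on the Monge--Amp\`ere measure $\MA(f)$ of a concave function (see \cite{Gu}).
\begin{itemize}
\item It is vaguely continuous under locally uniform convergence.
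\item Its absolutely continuous part has density $\det\nabla^2f$.
\item If $f,\tilde f$ are concave and continuous on the closure of a bounded convex domain, and $\MA(\tilde f)\le\MA(f)$ inside, then $\tilde f-f$ attains its maximum on the boundary.
\end{itemize}

\begin{proof}
Let $f_n$ be the least upper semicontinuous concave function on $\Sigma$ with $f_n(i/n,j/n)\ge n^{-2}F(i,j)$. Put $\mu_n=\partial_af_n(\cdot,0)$, a step function whose values are the ordered $B_r(n)/n$. By Theorem \ref{th3}, in the open strip,
\[
\nu_n:=b\,\MA(f_n)=n^{-2}\sum E_{ij}\,\delta_{(i/n,j/n)},
\]
where the $E_{ij}$ are independent standard exponential variables, independent of $\mu_n$.

Consider pairs $(\mu,\nu)$, where $\mu\in L^2[0,1]$ is nonincreasing and $\nu$ is a Radon measure on the open strip. Write $\ell(a)=\int_0^a\mu$. For a shape $g$, let $\mathcal X_g$ be the set of pairs for which some concave function $f$ on the open strip satisfies
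\begin{equation}\label{witness}
\ell(a)\le f(a,b)\le g(a,b),\qquad b\,\MA(f)=\nu .
\end{equation}
For the weak and vague topologies, $\mathcal X_g\cap\{\|\mu\|_2\le M\}$ is compact, because the functions $f$ are locally bounded and concave.

Let $s$ be the minimum of $1$ and the density of the absolutely continuous part of $\nu$. Put
\begin{align*}
\mathcal I(\mu,\nu)&=\frac12\int\mu^2+\iint\phi(s)\\
&=\sup_{\chi,\psi}\Big\{\int\big(\chi\mu-\tfrac12\chi^2\big)-\int\psi\,d\nu+\iint\log(1+\psi)\Big\}.
\end{align*}
Here $\chi$ is continuous, and $\psi\ge0$ is continuous with compact support. The second equality follows from pointwise optimization and Lusin's theorem. It shows that $\mathcal I$ is lower semicontinuous.

\smallskip
\emph{Upper bound.} If $\bP$ is admissible, then $(\mu_n,\nu_n)\in\mathcal X_{g_\bP}$. Moreover
\[
\EE\exp\Big(n^2\!\int\chi\mu_n-n^2\!\int\psi\,d\nu_n\Big)\le n!\,\exp\Big(\frac{n^2}2\int\chi^2\Big)\prod_{i,j}\frac1{1+\psi(i/n,j/n)},
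\]
and $\PP[\|\mu_n\|_2>M]\le2^ne^{-n^2M^2/4}$. Markov's inequality and a finite covering of the compact set give
\begin{equation}\label{tup}
\limsup n^{-2}\log\PP[\bP\text{ is admissible}]\le-\inf\nolimits_{\mathcal X_{g_\bP}}\mathcal I .
\end{equation}

\emph{A bound for the typical environment.} Let $B^0,F^0,f_n^0,E^0_{ij}$ refer to a sample of $\PP$. By the GUE identity and Lemma \ref{conc} below (whose proof does not use this section), with probability tending to one every path in $[0,n]\times\{1,\dots,n\}$ of duration $t$ that visits $r$ rows has weight at most $2\sqrt{tr}+o(n)$. A loop of type $(i,j)$ splits into $i+j$ such paths. Their total duration is $in$, and their numbers of rows add up to $nj+i$. The Cauchy--Schwarz inequality, and the exchange of particles and holes, give with probability tending to one
\begin{equation}\label{typ}
f_n^0\le2\sqrt{ab}+o(1)(a+b),\qquad f_n^0\le2\sqrt{(1-a)b}+o(1)(1+b).
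\end{equation}

\emph{Change of measure.} Let $(\mu,\nu)\in\mathcal X_g$ have finite cost, and let $f$ satisfy \eqref{witness}. Fix $\eps\in(0,1)$ and $\delta\in[0,1)$. Put $s'=\eps^2s/2$ on $[0,\delta]^2$ and $s'=s$ elsewhere. Let $s'_{ij}$ be the mean of $s'$ on $[\frac{i-1}n,\frac in]\times[\frac{j-1}n,\frac jn]$, and let $\bar\mu_r$ be the mean of $\mu$ on $[\frac{r-1}n,\frac rn]$.

Define a law $Q$ by taking $E_{ij}=s'_{ij}E^0_{ij}$, and by taking the numbers $B_r^0(n)+n\bar\mu_r$ as the unordered row sums. The conditional law of the environment given these data is left unchanged. By Jensen's inequality, the relative entropy of $Q$ is at most
\begin{equation}\label{ent}
n^2\big(\mathcal I(\mu,\nu)+\delta^2\log(2/\eps^2)\big).
\end{equation}

Under this coupling, the discrete comparison principle gives $F(i,j)\le F^0(i,j)+n^2\ell(i/n)$. So $\ell-o(1)\le f_n\le\ell+f_n^0$. By the law of large numbers, $\nu_n\to s'\,da\,db$ in probability. Pass to a subsequence along which these statements and \eqref{typ} hold almost surely. Then $(f_n)$ is relatively compact for uniform convergence on bounded subsets of $\Sigma$, and every limit $\tilde f$ satisfies
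\[
\ell\le\tilde f\le\ell+2\sqrt{b\min(a,1-a)},\qquad b\,\MA(\tilde f)=s'\,da\,db .
\]
For $\eta>0$ we have $\tilde f\le f+\eta(1+b)$ near the boundary of $\Sigma$ and for large $b$. The comparison principle gives $\tilde f\le f\le g$. (When $\mu=0$ and $s'=1$, comparison in both directions gives $\tilde f=f_0$, the limit shape announced after Theorem \ref{th3}.)

With $\delta=0$, we have found $\tilde f\in\mathcal F$ with $\tilde f\le g$ and $\mathcal K(\tilde f)=\mathcal I(\mu,\nu)$. Conversely, any $f\in\mathcal F$ is nondecreasing in $b$, being concave and bounded below. If $f\le g$, it defines a pair in $\mathcal X_g$ of cost at most $\mathcal K(f)$. Hence
\begin{equation}\label{relax}
\inf\nolimits_{\mathcal X_g}\mathcal I=\Phi(g).
\end{equation}
Every shape is a decreasing limit of shapes $g_\bP$, and $\mathcal X_g$ is then the intersection of the sets $\mathcal X_{g_\bP}$. Compactness and lower semicontinuity give the last assertion of the proposition.

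\smallskip
\emph{Lower bound.} Take $g=g_\bP$ and $\delta>0$. Uniform convergence does not control the slope of $f_n$ at the origin, which is why the areas were reduced there. For each $l$, consider on $\mathcal N$ the function
\[
U(i,j)=F(i,j)-\eps F^0(i,j)-n\big((p_l+\eps)i+(q_l+\eps)j\big).
\]
It tends to $-\infty$ with $j$. With probability tending to one, it has no positive maximum, for the following reasons.
\begin{itemize}
\item On the row $j=0$ we have $U\le0$, because $\mu\le p_l$ and $\max_r|B_r^0(n)|=o(n)$.
\item Outside $[0,\delta n]^2$ we have $U\le0$. Indeed $F^0(i,j)\ge-o(n)i$. Also $f_n\le g+o(1)$ on bounded sets, and $f_n\le\ell+f_n^0$ together with \eqref{typ} handles large $b$.
\item At an interior point of $[0,\delta n]^2$ we have $A_v(F)<\eps^2A_v(F^0)$. By Lemma \ref{alex}(a), $U$ is not maximal there.
\end{itemize}
So $U\le0$. Since $F^0(i,j)\le2n(i+j)$ by \eqref{typ}, the family $\bP+3\eps$ is admissible with $Q$-probability tending to one. By \eqref{ent} and the entropy inequality, letting $\delta\to0$,
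\begin{equation}\label{tlow}
\liminf n^{-2}\log\PP[\bP+3\eps\text{ is admissible}]\ge-\sigma(\bP).
\end{equation}

Finally, the set of pairs $(\omega,\bP)$ such that $\bP$ is admissible for $\omega$ is convex. By the log-concavity of Wiener measure, recalled in \eqref{PL} below, $-n^{-2}\log\PP[\bP\text{ is admissible}]$ is convex in $\bP$. It is also bounded in $n$. Indeed, let $p=\min p_l$ and $q=\min q_l$. Admissibility holds if each $B_r(t)-pt$ stays in $[-q/2,q/2]$ and is negative at $t=n$, and this has probability at least $e^{-Cn^2}$. The upper limit of these convex functions is thus finite and convex, hence continuous. Letting $\eps\to0$ in \eqref{tlow}, and using \eqref{tup} and \eqref{relax}, completes the proof.
\end{proof}

We record three consequences of \eqref{K}:
\begin{equation}\label{props}
\sigma\big((1,1),\dots,(1,1)\big)=0,\qquad\sigma(\bP)\ge\tfrac12\min(p_l,0)^2,\qquad\sigma\big((\lambda p_l,q_l/\lambda)_l\big)=\lambda^2\sigma(\bP).
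\end{equation}
They follow respectively from $f_0\le a+b$, from $\partial_af(a,0)\le p_l$, and from replacing $f$ by $\lambda f(a,b/\lambda^2)$.

\section{Brownian boxes and the Pr\'ekopa--Leindler inequality}\label{sec5}

We now remove the periodicity. The environment consists of $n$ Brownian motions on $[0,n]$, and $u\le v$ range over the box $[0,n]\times\{1,\dots,n\}$.

We use two consequences of the Pr\'ekopa--Leindler inequality \cite{Bo,BL}. First, for Borel sets $E,E_1,\dots,E_M$,
\begin{equation}\label{PL}
E\supset\tfrac1M(E_1+\dots+E_M)\quad\Longrightarrow\quad\PP[E]\ge\prod_a\PP[E_a]^{1/M}.
\end{equation}
Second, let $Q$ have a log-concave density with respect to $\PP$. If a continuous functional is $\lambda$-Lipschitz for the Cameron--Martin norm, then it deviates from its $Q$-mean by more than $t$ with $Q$-probability at most $2e^{-t^2/(2\lambda^2)}$.

\begin{lemma}\label{conc}
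Let $Q=Q_n$ have a log-concave density with respect to $\PP$, and relative entropy $O(n^2)$. Then $n^{-1}\sup_{u\le v}|L(u,v)-\EE_QL(u,v)|\to0$ in $Q$-probability.
\end{lemma}

\begin{proof}
Each $L(u,v)$ is $\sqrt n$-Lipschitz. A union bound handles the $O(n^{12})$ pairs whose times lie in $n^{-4}\ZZ$. Let $D$ be the largest oscillation of a row over an interval of length $n^{-4}$. Moving the endpoints to the grid changes $L$ by $O(nD)$. Since $\EE e^{cn^4D^2}\le Cn^6$, the entropy inequality gives $\EE_QD^2=O(n^{-2})$.
\end{proof}

\begin{lemma}\label{boxlow}
For all $\bP$ and $\eps>0$,
\[
\liminf_{n\to\infty}n^{-2}\log\PP\big[L(u,v)<g_\bP(v-u)+\eps n\ \text{ for all }u\le v\big]\ge-\sigma(\bP).
\]
\end{lemma}

\begin{proof}
Let $Q$ be $\PP$ conditioned on the convex event that $\bP$ is admissible. Extend the increments of the environment periodically in both directions. Then $Q$ is invariant under the translations of the torus.

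A closed path on the torus that visits a point twice splits into two closed paths. A simple closed path is either vertical, with weight zero, or a loop. So under $Q$ every closed path with displacement $v$ has weight at most $P_l\cdot v$. Any path can be closed by adding a piece of bounded length. By superadditivity and translation invariance, for every integer $M$,
\[
M\,\EE_QL(0,v)\le\EE_QL(0,Mv)\le MP_l\cdot v+C_n .
\]
Hence $\EE_QL(u,v)\le g_\bP(v-u)$. We conclude by Lemma \ref{conc} and Proposition \ref{torus}.
\end{proof}

For the upper bound we need a cost that adds up over boxes. A \emph{supersolution} for $\omega$ is a bounded measurable function $h$ on $[0,n]\times\{0,\dots,n\}$ that is nondecreasing in $r$, and such that $h(t,r)-\omega_r(t)$ is nondecreasing in $t$ for $1\le r\le n$. It satisfies $L(u,v)\le h(v)-h(u)$ in the box. Its mean slope is
\[
P(h)=\frac1{n^2}\Big(\sum_{r=1}^n[h(n,r)-h(0,r)],\ \int_0^n[h(t,n)-h(t,0)]\,dt\Big).
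\]
For $\bJ=(J_1,\dots,J_d)$ with $J_l\in(0,\infty)^2$, set
\[
W_\bJ(\omega)=n^2\sum_{l=1}^d\inf_hJ_l\cdot P(h).
\]
This functional is convex. It is Lipschitz for the uniform norm, since $h+\omega'_r-\omega_r+2r\|\omega'-\omega\|_\infty$ is a supersolution for $\omega'$ (with $\omega_0=\omega_0'=0$). If $\alpha$ is the sum of the first coordinates of the $J_l$, then
\begin{equation}\label{Wlow}
W_\bJ(\omega)\ge\alpha\sum_r[\omega_r(n)-\omega_r(0)].
\end{equation}

\begin{lemma}\label{boxup}
If $\sigma(\bP)\ge c-\bJ\cdot\bP$ for all $\bP$, then $\limsup_{n\to\infty}n^{-2}\log\EE e^{-W_\bJ}\le-c$.
\end{lemma}

\begin{proof}
We may restrict to those $n$ for which $\EE e^{-W_\bJ}\ge e^{-cn^2}$. Let $Q$ have density proportional to $e^{-W_\bJ}$. By \eqref{Wlow} this density has second moment $e^{O(n^2)}$, so Lemma \ref{conc} applies. For large $n$, the event
\[
\mathcal T=\Big\{\sup_{u\le v}|L(u,v)-\EE_QL(u,v)|\le\eps n\Big\}
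\]
has $Q$-probability at least $1/2$.

Choose one environment in $\mathcal T$, and supersolutions $h_l$ for it, whose slopes $\bP=\bP^{(n)}$ satisfy $n^2\bJ\cdot\bP\le\inf_{\mathcal T}W_\bJ+1$. We may take $h_l(\cdot,0)=h_l(\cdot,1)$. Then
\begin{equation}\label{Z}
\EE e^{-W_\bJ}\le2e\,\PP[\mathcal T]\,e^{-n^2\bJ\cdot\bP}.
\end{equation}

Every $\omega\in\mathcal T$ satisfies $L(u,v)\le h_l(v)-h_l(u)+2\eps n$ with these same functions $h_l$. Cut a loop of type $(i,j)$ into $i+j$ paths in the box. Its weight in $\omega$ is at most
\[
\sum_r[h_l(n,r)-h_l(0,r)]+\sum_t[h_l(t,n)-h_l(t,1)]+2\eps n(i+j).
\]
Here $r$ runs over the $i$ rows occupied at time $0$, and $t$ over the times of the $j$ steps from row $n$ to row $1$.

Average this bound over the translates of the loop by all $(an/M,r)\in(\RR/n\ZZ)\times\ZZ_n$ with $0\le a<M$. The functions $h_l(\cdot,r)$ are Riemann integrable. So for $M$ large the average is at most $n((p_l+3\eps)i+(q_l+3\eps)j)$, for every loop.

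The weight of a loop is linear in the environment. Hence $\bP+3\eps$ is admissible for every environment in the Minkowski average of the $Mn$ translates of $\mathcal T$. By \eqref{PL},
\[
\PP[\mathcal T]\le\PP[\bP+3\eps\text{ is admissible}].
\]

If $\bP^{(n)}$ converges along a subsequence, Proposition \ref{torus} and \eqref{Z} bound the upper limit along it by $-c+O(\eps)$. Suppose instead that $|\bP^{(n)}|\to\infty$ along a subsequence, and let $p=\min_lp_l+3\eps$. Admissibility forces $\sum_rB_r(n)\le n^2p$. Then \eqref{Z} gives
\[
n^{-2}\log\EE e^{-W_\bJ}\le-\tfrac12\min(p,0)^2-\bJ\cdot\bP+o(1).
\]
This tends to $-\infty$, because $q_l\ge0$ and all entries of $\bJ$ are positive.
\end{proof}

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{sec6}

Let $\rho=\lfloor N/k\rfloor$, so that $\rho\to\infty$ and $\sqrt{Nk}\sim k\sqrt\rho$. Let $\omega_r$ be the piecewise linear function with increment $X_i^{(r)}/\sqrt\rho$ on $[(i-1)/\rho,i/\rho]$. From now on $L$ refers to this environment.

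Between two grid points, the maximum defining $L$ is attained with jumps at grid times. A lattice path collects one additional weight per row. Therefore
\begin{equation}\label{GL}
-c_0(r'-r+1)\le G\big((i,r),(i',r')\big)-\sqrt\rho\,L\big((i/\rho,r),(i'/\rho,r')\big)\le(r'-r+1)\max X ,
\end{equation}
where the maximum is over the sites of the rectangle. Since $X$ is centered, bounded below and of finite variance, we also have
\begin{equation}\label{subg}
\EE e^{-\lambda X}\le e^{C\lambda^2}\qquad(\lambda\ge0).
\end{equation}

Tile $\RR\times\ZZ$ by the translates of $[0,n]\times\{1,\dots,n\}$ by $n\ZZ^2$. The integer $n$ will be large, but fixed as $k\to\infty$. The increments of $\omega$ in different boxes are independent. By Donsker's theorem, in each box they converge in law to the Brownian environment of Section \ref{sec5}.

\subsection{Lower bounds}

Let $h_1,\dots,h_d\in C^1([0,1]^2)$ satisfy $\partial_2h_l>0$, and write $\nabla\mathbf h=(\nabla h_1,\dots,\nabla h_d)$. We claim that for every $\eps>0$,
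\begin{equation}\label{low}
\liminf_{k\to\infty}k^{-2}\log\PP\big[G_k(u,v)\le h_l(v)-h_l(u)+\eps\ \text{ for all }u\le v\text{ and all }l\big]\ge-\iint\sigma(\nabla\mathbf h).
\end{equation}

Fix $\eta>0$. To each box that meets the rectangle, assign a family $\bP$ that is within $\eta$ of $\nabla\mathbf h$ at the corresponding point of $[0,1]^2$. We take these families from a finite set that does not depend on $n$ or $k$. In the box we impose
\[
L(u,v)<g_\bP(v-u)+\eta n\quad\text{for all }u\le v,\qquad\max X\le\eta\sqrt\rho .
\]
The first condition defines an open set of environments. The second has probability tending to one, since $\EE X^2<\infty$. By Lemma \ref{boxlow} and Donsker's theorem, for $n$ large and then $k$ large, both hold with probability at least $e^{-n^2(\sigma(\bP)+\eta)}$.

A path meets $O(k/n)$ boxes. If the conditions hold in all boxes, adding the bounds along the path and using \eqref{GL} gives $G_k(u,v)\le h_l(v)-h_l(u)+O(\eta)$. Independence and the continuity of $\sigma$ prove \eqref{low}.

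The function $I$ of Theorem \ref{th1} is convex because $\sigma$ is convex. It is finite, as one sees by taking linear $h_l$. So it is continuous, and \eqref{low} gives the lower bound in Theorem \ref{th1}.

For Theorem \ref{th2}, choose $\bP$ with $g\le g_\bP\le g+\eps/2$ on $[0,1]^2$. Apply \eqref{low} to $h_l(z)=P_l\cdot z$, with $\eps/2$ in place of $\eps$, and note that $\sigma(\bP)\le\Phi(g)$.

\subsection{The upper bound in Theorem \ref{th2}}

Consider finitely many affine minorants $c_\beta-\bJ_\beta\cdot\bP$ of $\sigma$, where all entries of each $\bJ_\beta$ are positive. Let $\tilde\sigma$ be the maximum of these functions and $0$. Such functions $\tilde\sigma$ approximate $\sigma$ uniformly on compact sets. Indeed, the supporting planes of $\sigma$ have $\bJ\ge0$, and they can be mixed with $-\frac12-\frac1d\sum_l(p_l+q_l)$, which is a minorant by \eqref{props}.

For each box $\mathsf B\subset[-k,2k]^2$, put
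\[
\mathcal C_{\mathsf B}=\max\Big\{0,\ \max_\beta\big(n^2c_\beta-W_{\bJ_\beta}(\omega|_{\mathsf B})\big)\Big\},\qquad\mathcal C=k^{-2}\sum_{\mathsf B}\mathcal C_{\mathsf B}.
\]
If $h_1,\dots,h_d$ are supersolutions in $\mathsf B$, with mean slopes $\bP_{\mathsf B}$, then
\begin{equation}\label{CB}
\mathcal C_{\mathsf B}\ge n^2\tilde\sigma(\bP_{\mathsf B}).
\end{equation}

By \eqref{Wlow} and \eqref{subg}, the variables $e^{\mathcal C_{\mathsf B}}$ are bounded in $L^2$ as $k\to\infty$. Their mean therefore converges to its Brownian value, which is $e^{o(n^2)}$ by Lemma \ref{boxup}. Markov's inequality and independence give the following. For every $\eta>0$, if $n$ is large enough, then
\begin{equation}\label{cheb}
\limsup_{k\to\infty}k^{-2}\log\PP[\mathcal C\ge t]\le-t+\eta\qquad\text{for all }t .
\end{equation}

Now let $g_\bP\ge g$, and suppose that the event of Theorem \ref{th2} occurs. By \eqref{GL}, for large $k$ we have $L(u,v)\le P_l\cdot(v-u)+2\eps k$ throughout $[0,k]^2$. Here we use that extending a path to grid times loses at most $2c_0/\sqrt\rho$. The function
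\[
h_l(z)=\max_{0\le u\le z}\,[P_l\cdot u+L(u,z)]
\]
is a supersolution in every box of $[0,k]^2$, and it is within $2\eps k$ of $P_l\cdot z$. By telescoping, the average of its slopes over these boxes is $P_l+O(\eps)$.

By \eqref{CB} and Jensen's inequality, $\mathcal C\ge\tilde\sigma(\bP)-C\eps$ for large $k$, where $C$ depends only on $\tilde\sigma$. Apply \eqref{cheb} and let $\eps,\eta\to0$. Then let $\tilde\sigma(\bP)$ increase to $\sigma(\bP)$, and take the supremum over $\bP$ using Proposition \ref{torus}. Theorem \ref{th2} is proved.\qed

\subsection{The upper bound in Theorem \ref{th1}}

Let $E$ be the event of Theorem \ref{th1}. From an environment in $E$ we will build a competitor for $I$ whose cost is about $\mathcal C$ at most. The parameters are chosen in the order $\eps$, $\delta$, $\tilde\sigma$, $n$, and then $k\to\infty$.

\smallskip
\emph{Bounded supersolutions.} Let $E'$ be the event that $L(u,v)\le7k$ for all $u\le v$ in $[-k,2k]^2$. The proof of \eqref{low}, applied on $[-1,2]^2$ to $h(t,y)=t+y$, gives $\PP[E']\ge e^{-o(k^2)}$ by \eqref{props}. Both events are decreasing in the weights. By Harris's inequality, $\PP[E]\le e^{o(k^2)}\PP[E\cap E']$. We work on $E\cap E'$.

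For $z=(t,y)$ write $\hat z=(\lfloor tN\rfloor/\rho,\lfloor yk\rfloor)=kz+o(k)$. Let $K=7+\max_l|x_l|$, and define on $[-k,2k]^2$
\[
h_l(z)=\max\Big\{L(\hat u_l,z),\ -Kk+\max_{u\le z}L(u,z)\Big\}.
\]
The first term is omitted unless $z\ge\hat u_l$, and $u$ stays in $[-k,2k]^2$. These functions are supersolutions in every box, and $|h_l|\le Kk$. Moreover $h_l(\hat u_l)\ge0$, and $h_l(\hat v_l)\le x_lk+o(k)$ by \eqref{GL}.

\smallskip
\emph{Smoothing.} Rescale a fixed smooth probability density on $[-1,1]^2$ to a density $\varphi$ supported in $[-\delta^2,\delta^2]\times[-\delta,\delta]$. On $\Omega=[-\frac12,\frac32]^2$, let $\bar h_l$ be the convolution of $\varphi$ with $(t,y)\mapsto k^{-1}h_l(kt,\lceil ky\rceil)$. Put $e=(2\delta^2,2\delta)$.

Join $\hat u_l$ to a point near $k(u_l+e)$ by going up and then right. Join a point near $k(v_l-e)$ to $\hat v_l$ by going right and then up. Averaging the inequality $L(u,v)\le h_l(v)-h_l(u)$ along these paths gives
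\[
\bar h_l(v_l-e)-\bar h_l(u_l+e)\le x_l+o(1)-\Xi_l .
\]
Here $\Xi_l$ is a linear combination of $O(\delta^3k^2\rho)$ weights, with nonnegative deterministic coefficients of size $O(1/(\delta k^2\sqrt\rho))$. The sum of their squares is $O(\delta/k^2)$. By \eqref{subg}, $\PP[\Xi_l<-\eps]\le e^{-c\eps^2k^2/\delta}$. For $\delta$ small this is negligible compared with $e^{-k^2I(x)}$. So we may assume that
\begin{equation}\label{ends}
\bar h_l(v_l-e)-\bar h_l(u_l+e)\le x_l+2\eps .
\end{equation}

Next we compare $\nabla\bar h_l$ with the slopes in the boxes. If $t_0\le t\le t_1$, where $t_0,t_1$ are consecutive multiples of $n$, then
\[
h_l(t_0,r)-D\le h_l(t,r)\le h_l(t_1,r)+D .
\]
Here $D$ is the maximum of $\omega_r(t_0)-\omega_r(t')$ and $\omega_r(t')-\omega_r(t_1)$ over $t'\in[t_0,t_1]$. By \eqref{subg} and Doob's inequality, these $O(k^2)$ independent variables $D$ have bounded exponential moments. Their sum is thus at most $k^{5/2}$, outside an event of probability $e^{-ck^{5/2}}$ that we discard.

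Since $h_l=O(k)$ is monotone in $r$, telescoping along diagonals shows that its oscillation on a box is $O(k^{1/2})$ on average. Let $\lambda_{\mathsf B}(z)$ be the integral of $\varphi(z-\cdot)$ over the square of side $n/k$ that corresponds to $\mathsf B$. Summation by parts gives, uniformly on $\Omega$,
\[
\nabla\bar{\mathbf h}(z)=\sum_{\mathsf B}\lambda_{\mathsf B}(z)\,\bP_{\mathsf B}+o(1).
\]
By Jensen's inequality and \eqref{CB}, $\iint_\Omega\tilde\sigma(\nabla\bar{\mathbf h})\le\mathcal C+o(1)$.

Set $h_l^*(t,y)=\bar h_l(t,y)+\eps y$. The gradients $\nabla h_l^*$ lie in a compact subset of $\RR\times(0,\infty)$ that depends only on $\eps$, $\delta$ and $K$. Choose $\tilde\sigma\ge\sigma-\eps$ on the corresponding set of families. Since $\tilde\sigma$ is nonincreasing,
\begin{equation}\label{cost}
\iint_\Omega\sigma(\nabla\mathbf h^*)\le\mathcal C+5\eps .
\end{equation}

\emph{Moving the endpoints.} By the general position assumption, there is a map $\Psi(t,y)=(\psi_1(t),\psi_2(y))$, within $O(\delta)$ of the identity in $C^1$, such that $\Psi(u_l)=u_l+e$ and $\Psi(v_l)=v_l-e$ for all $l$. On $[0,1]^2$ put
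\[
\tilde h_l=(1-\eps)\,h_l^*\circ\Psi+2\eps(t+y).
\]
Let $\lambda=(\psi_1'/\psi_2')^{1/2}$ and $\theta=(1-\eps)(\psi_1'\psi_2')^{1/2}$. For $\delta$ small, $\theta\in[1-2\eps,1]$. If $(p_l,q_l)=\nabla h_l^*\circ\Psi$, then coordinatewise
\[
\nabla\tilde h_l\ge\theta\,(\lambda p_l,q_l/\lambda)+(1-\theta)(1,1).
\]
Monotonicity, convexity and \eqref{props} give $\sigma(\nabla\tilde{\mathbf h})\le\lambda^2\sigma(\nabla\mathbf h^*)\circ\Psi$. By \eqref{ends}, $\tilde h_l(v_l)-\tilde h_l(u_l)\le x_l+C\eps$, where $C$ depends only on $x$. Changing variables in \eqref{cost}, we obtain
\[
I(x+C\eps)\le(1+O(\delta))(\mathcal C+5\eps).
\]
This holds on $E\cap E'$ outside the negligible events discarded above. We apply \eqref{cheb} and let $\eta$, $\delta$ and $\eps$ tend to zero. By the continuity of $I$,
\[
\limsup_{k\to\infty}k^{-2}\log\PP[E]\le-I(x).
\]
This completes the proof of Theorem \ref{th1}.\qed

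\end{document}
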